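\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb R}\def\B{\mathbb B}\def\Sp{\mathbb S}\def\J{\mathcal J}
\def\ph{\varphi}\def\ve{\varepsilon}\def\lm{\lambda}
\def\ox{\bar x}\def\ov{\bar v}\def\oz{\bar z}
\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\dom}{dom}\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\bd}{bd}
\def\pf{\noindent{\bf Proof.} }
\def\h{\hfill$\triangle$\medskip}

\begin{document}
\begin{center}
{\bf DOMAINS OF SECOND-ORDER SUBDIFFERENTIALS\\ BEYOND CONVEX PIECEWISE LINEAR FUNCTIONS}
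\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Mordukhovich and Sarabi proved that the domain of the second-order subdifferential (generalized Hessian) of a convex piecewise linear function on $\R^n$ is a linear subspace. We show how far this theorem extends. For proper lower semicontinuous convex functions, the possible domains are exactly the nonempty $F_\sigma$ cones symmetric about the origin. Each of them comes from a ${\cal C}^1$ convex function that is ${\cal C}^\infty$ outside one point. Semialgebraic convex functions obey a further restriction: for $n\ge2$, a symmetric semialgebraic cone containing no plane is the domain for such a function if and only if its interior is empty. We also find all the domains that occur for norms at the origin and for piecewise linear functions without convexity.}

\section{Introduction}

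Second-order generalized differentiation is one of the main tools for studying stability in nonsmooth optimization. Among its constructions is the {\em second-order subdifferential} $\partial^2\ph(\ox,\ov)$ of a function $\ph\colon\R^n\to(-\infty,\infty]$, introduced by Mordukhovich \cite{m92}. Unlike a classical Hessian, this set-valued mapping may have empty values. Its {\em domain} consists of the directions in which second-order conditions have to be checked, for example in the criterion for tilt stability by Poliquin and Rockafellar \cite{pr}.

For convex piecewise linear (CPWL) functions, Mordukhovich and Sarabi \cite[Theorem~5.2]{ms} proved that the domain is always a {\em linear subspace} and calculated it explicitly. Their theorem extends earlier results for convex polyhedra \cite{hmn} and maximum functions \cite{eh}; see \cite{hjs} for later work on this class. It needs no qualification condition, and the explicit formulas of \cite{ms} for the values of $\partial^2\ph(\ox,\ov)$ rest on it. It is also the reason why tilt stability for the sum of a ${\cal C}^2$ function and a CPWL function amounts to the positive-definiteness of one matrix on one subspace.

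Beyond piecewise linearity, several results exhibit subspaces {\em inside} the domain. Gfrerer and Outrata \cite{go} and Gfrerer \cite{g} studied limits of tangent spaces to $\gph\partial\ph$. For prox-regular and subdifferentially continuous functions, these limits lie in the graph of $\partial^2\ph(\ox,\ov)$ and determine the modulus of tilt stability. Rockafellar's quadratic bundles, studied in \cite{kmpv}, give another description of them. For convex $\ph$, the kernel of $\partial^2\ph(\ox,\ov)$ is compared in \cite{shn} with the subspace parallel to $\partial\ph^*(\ov)$. We know of no earlier description of the sets that occur as domains.

The {\em main contribution} of this paper is such a description. Call a nonempty set $D\subset\R^n$ a {\em double cone} if $tD\subset D$ for all $t\in\R$. We prove the following.

{\bf(i)} For proper lower semicontinuous (l.s.c.) {\em convex} functions, the domains are exactly the $F_\sigma$ double cones. Thus the subspace theorem survives for multiplication by scalars, negative ones included, and for no other algebraic operation. The examples have gradients that are H\"older continuous with any prescribed exponent below $1$, whereas a Lipschitz gradient forces the domain to be $\R^n$.

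{\bf(ii)} For {\em semialgebraic convex} functions with $n\ge2$, Lebesgue almost every point of the domain lies on a plane contained in the domain. Conversely, every semialgebraic double cone that has empty interior, or is invariant under translations along a line, occurs for such a function. For instance, the cone $u_1^2+u_2^2=u_3^2$ is the domain for a semialgebraic convex function on $\R^3$. The solid cone $u_1^2+u_2^2\le u_3^2$ is the domain for a convex function, but for no semialgebraic convex one.

{\bf(iii)} For {\em norms} at the origin, with $\ov$ on the dual unit sphere, the domains are characterized in Theorem~\ref{norms}. For {\em piecewise linear} functions without convexity they are exactly the finite unions of subspaces.

The results in (ii) give a complete answer for $n=2$, for cones containing no plane, and for functions of superquadratic growth. We do not classify all the semialgebraic domains for $n\ge3$.

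Section~2 collects the definitions and known facts that we use. Section~3 derives a formula for the domain of a convex function's generalized Hessian, and Section~4 constructs the examples that complete (i). Section~5 deals with (ii), and Section~6 with (iii).

We follow the notation of \cite{rw}. In particular, $\B$ and $\Sp$ are the closed unit ball and the unit sphere, $\delta_C$ is the indicator function of $C$, $\ph^*$ is the convex conjugate, and $\rge H$ is the range of a matrix. We write $A\succeq B$ if $A-B$ is positive-semidefinite. A {\em plane} is a two-dimensional linear subspace. All convex functions below are proper and l.s.c.

\section{Basic Constructions and Auxiliary Facts}

The {\em regular normal cone} $\widehat N(x;C)$ to $C$ at $x\in C$ consists of the vectors $v$ with $\la v,x'-x\ra\le o(\|x'-x\|)$ for $x'\in C$. The {\em limiting normal cone} $N(\ox;C)$ consists of the limits of $v_k\in\widehat N(x_k;C)$ as $x_k\to\ox$ in $C$. Similarly, the subdifferential $\partial\ph(\ox)$ consists of the limits of regular subgradients $v_k\in\widehat\partial\ph(x_k)$ as $(x_k,\ph(x_k))\to(\ox,\ph(\ox))$. For $(\ox,\ov)\in\gph\partial\ph$, the {\em second-order subdifferential} and its domain are
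\begin{gather*}
\partial^2\ph(\ox,\ov)(u):=\big\{w\;\big|\;(w,-u)\in N((\ox,\ov);\gph\partial\ph)\big\},\\
\dom\partial^2\ph(\ox,\ov):=\big\{u\;\big|\;\partial^2\ph(\ox,\ov)(u)\ne\emptyset\big\}.
\end{gather*}
We also use the {\em lower curvature} of $\ph$ at $(\ox,\ov)$ defined by
\begin{equation}\label{kappa}
\kappa(u):=\inf\big\{\la w,u\ra\;\big|\;w\in\partial^2\ph(\ox,\ov)(u)\big\},\qquad\inf\emptyset:=\infty,
\end{equation}
so that $\dom\partial^2\ph(\ox,\ov)=\{u\,|\,\kappa(u)<\infty\}$. A closely related function appears in \cite{mtw}.

The following fact combines the scalarization formula \cite[Proposition~9.24]{rw} with Clarke's gradient formula \cite[Theorem~2.5.1]{c}. Let $G\colon\R^n\to\R^n$ be Lipschitz continuous and differentiable at each point of a set $\Omega'$ of full measure. Then
\begin{equation}\label{clarke}
(w,-u)\in N((\bar y,G(\bar y));\gph G)\ \Longrightarrow\ w\in{\rm co}\big\{A^Tu\;\big|\;A=\lim\nabla G(y_k),\ \Omega'\ni y_k\to\bar y\big\}.
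\end{equation}

For convex $\ph$, the {\em proximal mapping} $P:=(I+\partial\ph)^{-1}$ is nonexpansive on $\R^n$ and is the gradient of a convex function. The mapping $z\mapsto(P(z),z-P(z))$ parameterizes $\gph\partial\ph$, with the inverse $(x,v)\mapsto x+v$; see \cite[Chapter~12]{rw}. Hence $\nabla P(z)$ exists almost everywhere, and wherever it exists it is symmetric with eigenvalues in $[0,1]$. For $z=x+v$ with $v\in\partial\ph(x)$, the inverse function theorem gives
\begin{equation}\label{jac}
\nabla P(z)=\begin{cases}(I+\nabla^2\ph(x))^{-1}&\text{if $\ph$ is ${\cal C}^2$ around $x$},\\
\nabla^2\ph^*(v)(I+\nabla^2\ph^*(v))^{-1}&\text{if $\ph^*$ is ${\cal C}^2$ around $v$}.\end{cases}
\end{equation}

\section{Lower Curvature and Symmetry of Domains}

The graph of $\partial^2\ph(\ox,\ov)$ need not be symmetric about the origin, even for $\ph=\delta_{\R_+}$. We show here that for convex functions the domain and the lower curvature are symmetric nevertheless.

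For a symmetric matrix $H$ with eigenvalues in $[0,1]$, put
$$
q_H(u):=\sup_{\xi\in\R^n}\big\{2\la\xi,u\ra-\la H\xi,\xi\ra\big\}-\|u\|^2.
$$
This function is l.s.c.\ jointly in $(H,u)$. It equals $\infty$ outside $\rge H$, while
\begin{equation}\label{q}
q_H(H\xi)=\la\xi-H\xi,H\xi\ra\ge0.
\end{equation}
In particular, $q_H(u)=\la Au,u\ra$ when $H=(I+A)^{-1}$.

The next theorem is our main tool. Its first claim is known from \cite{go}, and the theorem can be viewed as a direction-by-direction version of the formulas for the tilt modulus in \cite{go,g}.

\begin{Theorem}{\bf(domain and lower curvature via proximal Jacobians).}\label{sym}
Let $\ph$ be convex, $\ov\in\partial\ph(\ox)$, and $\oz:=\ox+\ov$. Let $\Omega$ be any set of differentiability points of $P$ having full measure near $\oz$, and let $\J$ be the compact set of all limits of $\nabla P(z_k)$ with $\Omega\ni z_k\to\oz$. Then
\begin{equation}\label{kform}
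\kappa(u)=\min_{H\in\J}q_H(u)=\liminf_{\Omega\ni z\to\oz,\;u'\to u}q_{\nabla P(z)}(u'),
\end{equation}
\begin{equation}\label{dform}
\dom\partial^2\ph(\ox,\ov)=\bigcup_{H\in\J}\rge H.
\end{equation}
Consequently, $\kappa$ is l.s.c.\ and nonnegative, $\kappa(0)=0$, and $\kappa(tu)=t^2\kappa(u)$ for all real $t\ne0$. The infimum in \eqref{kappa} is attained when finite, and the domain is an $F_\sigma$ double cone.
\end{Theorem}
\pf Put $q(u):=\min_{H\in\J}q_H(u)$. Since $\J$ is compact, the minimum is attained and $q$ is l.s.c.

{\bf Claim 1:} {\em We have $\xi-H\xi\in\partial^2\ph(\ox,\ov)(H\xi)$ for all $H\in\J$ and $\xi\in\R^n$. Hence $\kappa\le q$.}

If $H=\nabla P(z)$, then the tangent cone to $\gph\partial\ph$ at $(P(z),z-P(z))$ is the subspace $\{(H\zeta,\zeta-H\zeta)\,|\,\zeta\in\R^n\}$. The vector $(\xi-H\xi,-H\xi)$ is orthogonal to it and so is a regular normal. Passing to the limit and using \eqref{q} proves the claim.

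{\bf Claim 2:} {\em If $w\in\partial^2\ph(\ox,\ov)(u)$, then $q(u)\le\la w,u\ra$.}

Fix $\lm\in(0,1)$. The mapping $\Theta:=\lm I+(1-\lm)P$ is Lipschitz continuous and strongly monotone, and thus it is a bi-Lipschitz homeomorphism of $\R^n$. Therefore $G:=(I-P)\circ\Theta^{-1}$ is Lipschitz continuous, with
$$
\gph G=\{(x+\lm v,v)\,|\,(x,v)\in\gph\partial\ph\}.
$$
This linear change of variables shows that $(w,-u_\lm)$, where $u_\lm:=u+\lm w$, is a limiting normal to $\gph G$ at $(\Theta(\oz),\ov)$. The set $\Theta(\Omega)$ has full measure near $\Theta(\oz)$. The mapping $G$ is differentiable at its points, and the limits of $\nabla G$ along it are the matrices
$$
A=(I-H)(\lm I+(1-\lm)H)^{-1},\quad H\in\J.
$$
By \eqref{clarke}, one of them satisfies $\la Au_\lm,u_\lm\ra\le\la w,u_\lm\ra$. For the corresponding $H$, put $\xi:=(\lm I+(1-\lm)H)^{-1}u_\lm$, $u'_\lm:=H\xi$, and $w':=\xi-H\xi$. Then $Au_\lm=w'$ and $u_\lm=u'_\lm+\lm w'$. It follows from \eqref{q} that
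$$
q(u'_\lm)+\lm^{-1}\|u_\lm-u'_\lm\|^2\le\la w',u'_\lm\ra+\lm\|w'\|^2=\la Au_\lm,u_\lm\ra\le\la w,u\ra+\lm\|w\|^2.
$$
Since $q\ge0$, we get $u'_\lm\to u$ as $\lm\downarrow0$. The lower semicontinuity of $q$ now gives the claim.

Thus $\kappa=q$. The lower limit in \eqref{kform} is at least $q(u)$ by joint lower semicontinuity. It is at most $q(u)$ by \eqref{q}: if $u=H\xi$ and $\nabla P(z_k)\to H$, take $u_k:=\nabla P(z_k)\xi$. The remaining assertions follow from $\kappa=q$, Claim~1, and the closedness of the sets $\{\kappa\le j\}$. \h

\begin{Remark}{\bf(role of convexity).} {\rm Suppose that $\ph$ is l.s.c., prox-regular, and subdifferentially continuous at $\ox$ for $\ov$. By a theorem of Rockafellar (see \cite[Theorem~2.7 and Remark~2.8]{g}), for large $r$ the subdifferential graph of $\ph+r\|\cdot-\ox\|^2$ agrees near $(\ox,\ov)$ with that of a convex function. Adding the quadratic does not change the domain, which is therefore again an $F_\sigma$ double cone. Some assumption is needed: for $\ph(x)=\frac23x\sqrt{|x|}$ on $\R$ we have $N((0,0);\gph\partial\ph)=\R\times\R_-$, and so the domain is $[0,\infty)$.}
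\end{Remark}

\section{Convex Functions with Prescribed Domains}

We now show that the properties listed in Theorem~\ref{sym} are the only restrictions. The construction changes the Hessian of a given function at a sequence of points. It uses a logarithmic cutoff, a standard device in local flexibility results; see \cite{bh}.

\begin{Lemma}{\bf(changing the Hessian at one point).}\label{cut}
Let $g$ be ${\cal C}^2$ around $x_0$ with $A:=\nabla^2g(x_0)$, let $B$ be symmetric, and let $\ve>0$. There is a ${\cal C}^\infty$ function $\psi$ supported in $x_0+\ve\B$ such that $|\psi|\le\ve$, $\|\nabla\psi\|\le\ve$, $\nabla^2(g+\psi)(x_0)=B$, and $\nabla^2(g+\psi)$ stays within distance $\ve$ of the segment $[A,B]$ on $\supp\psi$.
\end{Lemma}
\pf Let $x_0=0$. Take a ${\cal C}^\infty$ function $\chi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\eta\in(0,1)$, the function $\theta(x):=\chi(\eta\ln(\|x\|/\eta))$ equals $1$ near the origin and vanishes outside $\eta\B$. Moreover, $\|\nabla\theta(x)\|\le c\eta/\|x\|$ and $\|\nabla^2\theta(x)\|\le c\eta/\|x\|^2$ with $c$ independent of $\eta$. Hence $\psi(x):=\frac12\theta(x)\la(B-A)x,x\ra$ satisfies, uniformly in $x$,
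$$
\psi=O(\eta^2),\qquad\nabla\psi=O(\eta),\qquad\nabla^2\psi=\theta\,(B-A)+O(\eta).
$$
Since $\nabla^2g$ is continuous, any small $\eta$ works. \h

We say that $\ph$ has {\em superquadratic growth} at $(\ox,\ov)$ if
$$
\frac{\ph(x)-\ph(\ox)-\la\ov,x-\ox\ra}{\|x-\ox\|^2}\to\infty\quad\text{as }x\to\ox,\ x\ne\ox.
$$
For a CPWL function this means that $\ov$ is interior to $\partial\ph(\ox)$, and then the domain is $\{0\}$.

\begin{Theorem}{\bf(realization of lower curvatures).}\label{real}
Let $\alpha\in(0,1)$, and let $s\colon\R^n\to[0,\infty]$ be l.s.c.\ with $s(0)=0$ and $s(tu)=t^2s(u)$ for all $t\ne0$. There is a convex function $\ph\in{\cal C}^1(\R^n)\cap{\cal C}^\infty(\R^n\setminus\{0\})$ with $\nabla\ph(0)=0$ whose lower curvature at $(0,0)$ equals $s$. Moreover, $\nabla\ph$ is H\"older continuous with exponent $\alpha$, and $\ph$ has superquadratic growth at $(0,0)$.
\end{Theorem}
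\pf Start with $\ph_0(x):=\|x\|^{1+\alpha}$. For $x\ne0$, the eigenvalues of $\nabla^2\ph_0(x)$ lie between $\alpha\|x\|^{\alpha-1}$ and $2\|x\|^{\alpha-1}$. If $s=\infty$ on $\Sp$, then $\ph_0$ itself works by \eqref{jac} and \eqref{kform}.

Otherwise, take a sequence $(a_k,c_k)$ in the set $\{(a,c)\in\Sp\times\R\,|\,c>s(a)\}$ that clusters at every point of this set. Define the positive-definite matrices
$$
B_k:=c_ka_ka_k^T+k(I-a_ka_k^T).
$$
Choose $x_k\ne0$ with $\|x_1\|\le1$ and $\|x_{k+1}\|<\|x_k\|/4$, so small that $A_k:=\nabla^2\ph_0(x_k)\succeq B_k$. Lemma~\ref{cut}, applied to $\ph_0$, $x_k$, $B_k$, and $\ve_k:=\frac12\min\{c_k,1/k,\|x_k\|^2\}$, gives functions $\psi_k$. Their supports are disjoint and accumulate only at the origin. Put
$$
\ph:=\ph_0+\sum_k\psi_k.
$$

{\bf Claim 1:} {\em The function $\ph$ is convex and has the stated smoothness and growth.}

The series converges uniformly together with its gradient and is locally finite off the origin. Hence $\ph$ is ${\cal C}^1$, it is ${\cal C}^\infty$ off the origin, and $\nabla\ph(0)=0$. Since $A_k\succeq B_k$, we have
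\begin{equation}\label{low}
\nabla^2\ph\succeq B_k-\ve_kI\succeq0\quad\text{on }\supp\psi_k.
\end{equation}
Thus $\nabla^2\ph\succeq0$ off the origin, and $\ph$ is convex. We also have $\|\nabla^2\ph(x)\|\le5\|x\|^{\alpha-1}$, and integration along segments gives the H\"older estimate. Finally, $\ph(0)=0$ and $\ph(x)\ge\|x\|^{1+\alpha}-4\|x\|^2$.

{\bf Claim 2:} {\em We have $\kappa(u)=s(u)$ for all $u\in\Sp$.}

Formula \eqref{kform} with $\Omega=\R^n\setminus\{0\}$ reads
$$
\kappa(u)=\liminf_{0\ne x\to0,\;u'\to u}\la\nabla^2\ph(x)u',u'\ra.
$$
If $s(u)<\infty$, then a subsequence of $(a_k,c_k)$ converges to $(u,s(u))$. Since $\la\nabla^2\ph(x_k)a_k,a_k\ra=c_k$, we get $\kappa(u)\le s(u)$.

Conversely, let $y_j\to0$, $u_j\to u$, and $\la\nabla^2\ph(y_j)u_j,u_j\ra\to\ell<\infty$. The smallest eigenvalue of $\nabla^2\ph_0(y_j)$ tends to infinity, so for large $j$ we must have $y_j\in\supp\psi_{k_j}$, with $k_j\to\infty$. By \eqref{low},
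$$
c_{k_j}\la a_{k_j},u_j\ra^2+k_j\big(\|u_j\|^2-\la a_{k_j},u_j\ra^2\big)\le\ell+o(1).
$$
Hence $\la a_{k_j},u_j\ra^2\to1$, and so $\pm a_{k_j}\to u$ for suitable signs. Since $s$ is even and l.s.c., it follows that $\ell\ge\liminf c_{k_j}\ge s(u)$. This proves the claim, and the theorem follows by homogeneity. \h

\begin{Corollary}{\bf(all domains for convex functions).}\label{all}
A set $D\subset\R^n$ equals $\dom\partial^2\ph(\ox,\ov)$ for some convex $\ph$ and $(\ox,\ov)\in\gph\partial\ph$ if and only if $D$ is an $F_\sigma$ double cone. The function $\ph$ can be chosen with the smoothness and growth stated in Theorem~{\rm\ref{real}}.
\end{Corollary}
\pf Necessity is part of Theorem~\ref{sym}. Conversely, write $D\cap\Sp$ as an increasing union of compact sets $C_j=-C_j$, $j\ge1$. Apply Theorem~\ref{real} with $s(u):=\|u\|^2\inf\{j\,|\,u/\|u\|\in C_j\}$ for $u\ne0$. \h

For example, the union of the lines of rational slope in $\R^2$ is a domain, while the union of those of irrational slope is not. The exponent $\alpha=1$ is impossible for $D\ne\R^n$: if $\nabla\ph$ is Lipschitz continuous near $\ox$, then all the matrices in $\J$ are nonsingular.

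\begin{Remark}{\bf(consequence for tilt stability).} {\rm Let $f$ be ${\cal C}^2$ with $\nabla f(0)=0$, and let $\ph$ be convex with $0\in\partial\ph(0)$. By \cite[Theorem~1.3]{pr} and Theorem~\ref{sym}, the origin is a tilt-stable local minimizer of $f+\ph$ if and only if $\la\nabla^2f(0)u,u\ra+\kappa(u)>0$ for all $u\ne0$. Take $\ph$ from Theorem~\ref{real} with $s$ the indicator function of $\R^n_+\cup\R^n_-$. Tilt stability is then equivalent to the {\em strict copositivity} of $\nabla^2f(0)$.}
\end{Remark}

\section{Domains for Semialgebraic Convex Functions}

The examples of Section~4 use infinitely many modifications. One might expect semialgebraic functions either to produce only finite unions of subspaces or to produce all semialgebraic double cones. For $n\ge3$ neither is true.

We use the Tarski--Seidenberg principle, semialgebraic choice, curve selection, and the existence of one-sided limits (possibly infinite) of univariate semialgebraic functions. We also need the following standard facts; see \cite{bcr,vdd}.

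{\bf(S1)} A semialgebraic set is a finite union of semialgebraic ${\cal C}^\infty$ submanifolds. Its interior in $\R^n$ is empty if and only if its dimension is less than $n$, and then it lies in the zero set of a nonzero square-free polynomial $g$. For such $g$, the set $\{g=0,\ \nabla g=0\}$ has dimension at most $n-2$.

{\bf(S2)} A semialgebraic mapping on a nonempty open set $U$ is ${\cal C}^1$ outside a closed semialgebraic set of smaller dimension. A semialgebraic mapping on $U\times(0,r_0)$ is ${\cal C}^1$ on $U'\times(0,r_1)$ for some open ball $U'\subset U$ and $r_1>0$.

{\bf(S3)} (\L ojasiewicz \cite[Section~2.6]{bcr}) If $\rho$ is a polynomial and $\gamma$ is continuous and semialgebraic on $\{\rho\ne0\}$, then $\rho^m\gamma$ is bounded on $\B\cap\{\rho\ne0\}$ for some positive integer $m$.

{\bf(S4)} (Efroymson \cite[Section~8.8]{bcr}) If $\beta_1<\beta_2$ are continuous semialgebraic functions on an open set, then $\beta_1<\beta<\beta_2$ for some semialgebraic ${\cal C}^\infty$ function $\beta$ on this set.

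Let $\ph$ be convex and semialgebraic. After a translation and the subtraction of an affine function, we may assume that $\ox=\ov=0$ and $\ph(0)=0$. Choose an open semialgebraic set $\Omega\not\ni0$ of full measure on which $P$ is ${\cal C}^1$. Then $\J$ and the domain \eqref{dform} are semialgebraic.

The obstruction comes from the next lemma. It is in the spirit of Whitney's condition (a) and of the description of limiting tangent spaces by L\^e and Teissier \cite{lt}. We write $\partial_h$ for the derivative in $u$ along $h$.

\begin{Lemma}{\bf(common null vector for a family of limiting Jacobians).}\label{null}
Let $U\subset\R^n$ be an open ball, and let $H\colon U\to\J$ be semialgebraic. There are a point $u\in U$, around which $H$ is ${\cal C}^1$, and a vector $y\in\Sp$ such that
\begin{equation}\label{ker}
(\partial_hH(u))y=0\quad\text{for all }h\in\R^n.
\end{equation}
If $\ph$ has superquadratic growth at $(0,0)$, then also $H(u)y=0$.
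\end{Lemma}
\pf We begin with an interchange of limits.

{\bf Claim:} {\em Let $F$ be a bounded semialgebraic mapping on $U\times(0,r_0)$, and let $F_0(u):=\lim_{r\downarrow0}F(u,r)$. On some open ball in $U$, the mapping $F_0$ is ${\cal C}^1$ and $\nabla_uF(u,r)\to\nabla F_0(u)$ as $r\downarrow0$.}

By (S2) we may assume that $F$ and $F_0$ are ${\cal C}^1$. Let $R$ be a component of $F-F_0$, and put $\ell(u):=\lim_{r\downarrow0}\partial_{e_i}R(u,r)\in[-\infty,\infty]$. Suppose that $\{\ell>0\}$ has interior points. Semialgebraic choice and (S2) then give a ball and constants $c,r_1>0$ such that $\partial_{e_i}R(u,r)\ge c$ for all $u$ in this ball and $r<r_1$. Integration along a segment parallel to $e_i$ contradicts the pointwise convergence $R(\cdot,r)\to0$. The same argument applies to $\{\ell<0\}$. By (S1), the union of these finitely many sets is nowhere dense, which proves the claim.

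For each $u$, curve selection gives a continuous curve in $\Omega$ tending to $0$ along which $\nabla P\to H(u)$. Such a curve meets all the small spheres centered at the origin. Hence
$$
m(u,r):=\inf\big\{\|\nabla P(z)-H(u)\|\;\big|\;z\in\Omega,\ \|z\|=r\big\}\to0\quad\text{as }r\downarrow0.
$$
Choose a semialgebraic mapping $z(u,r)\in\Omega$ with $\|z(u,r)\|=r$ that attains this infimum up to $r$. Then $\nabla P(z(u,r))\to H(u)$. Since $\|P(z)\|\le\|z\|$, the limits
$$
y(u):=\lim_{r\downarrow0}\frac{z(u,r)}r\in\Sp,\qquad p(u):=\lim_{r\downarrow0}\frac{P(z(u,r))}r
$$
are finite. Shrink $U$ so that $H$ and $z$ are ${\cal C}^1$ for small $r$ and the claim holds for both quotients. The chain rule in $u$ then gives
\begin{equation}\label{dp}
\partial_hp=H\,\partial_hy.
\end{equation}
Each component of $\partial z/\partial r$ has a limit as $r\downarrow0$, so $\partial z/\partial r\to y$ by l'H\^opital's rule. The chain rule in $r$ and l'H\^opital's rule now give $p=Hy$. Differentiating this identity and comparing with \eqref{dp} yields \eqref{ker}.

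Finally, $x=P(z)$ satisfies $\ph(x)\le\la z-x,x\ra\le\|z\|\,\|x\|$. Under superquadratic growth this implies $P(z)=o(\|z\|)$, and so $Hy=p=0$. \h

\begin{Theorem}{\bf(restrictions on semialgebraic domains).}\label{rigid}
Let $\ph$ be convex and semialgebraic, let $\ov\in\partial\ph(\ox)$, and put $D:=\dom\partial^2\ph(\ox,\ov)$. Then $D$ is a semialgebraic double cone, and the following hold:

{\bf(i)} If $n\ge2$, the points of $D$ that lie on no plane contained in $D$ form a set of dimension less than $n$.

{\bf(ii)} If $\ph$ has superquadratic growth at $(\ox,\ov)$, then $D$ has empty interior.
\end{Theorem}
\pf The set in (i) is semialgebraic. If (i) fails, this set contains an open ball $U\not\ni0$. By \eqref{dform}, we can choose a semialgebraic mapping $H\colon U\to\J$ with $u\in\rge H(u)\subset D$. Each $H(u)$ must have rank one, so $H(u)=c(u)uu^T$ with $c(u)>0$. Condition \eqref{ker} becomes
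$$
c\la u,y\ra h+\big((\partial_hc)\la u,y\ra+c\la h,y\ra\big)u=0\quad\text{for all }h\in\R^n.
$$
Taking $h$ not parallel to $u$ gives $\la u,y\ra=0$. Taking $h=y$ then gives $cu=0$, a contradiction.

If (ii) fails, choose an open ball $U\subset D$ and semialgebraic mappings $H\colon U\to\J$ and $\xi\colon U\to\R^n$ with $u=H(u)\xi(u)$. By (S2) we may assume that both are ${\cal C}^1$, so that $h=(\partial_hH)\xi+H\partial_h\xi$. The matrices $H$ and $\partial_hH$ are symmetric and, at the point given by Lemma~\ref{null}, annihilate $y$. Hence $\la h,y\ra=0$ for all $h$, which contradicts $\|y\|=1$. \h

We turn to the examples. The idea is to give $\ph^*$ a thin smoothed crease along one algebraic hypersurface whose normals approach all the required directions. In the next lemma this hypersurface is obtained by displacing the projective dual of $D$ by a second-order amount.

\begin{Lemma}{\bf(hypersurface with prescribed limiting normals).}\label{hyp}
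Let $D$ be a semialgebraic double cone with empty interior. There is a nonconstant polynomial $g$ such that every $a\in D\cap\Sp$ admits a sequence $0\ne v_k\to0$ and a fixed sign with
\begin{equation}\label{normals}
g(v_k)=0,\qquad\nabla g(v_k)\ne0,\qquad\frac{\nabla g(v_k)}{\|\nabla g(v_k)\|}=\pm a+O(\|v_k\|).
\end{equation}
\end{Lemma}
\pf There is nothing to prove if $D=\{0\}$. Otherwise, split $D\cap\Sp$ into finitely many semialgebraic submanifolds $M$, each of dimension at most $n-2$. For each $M$, the set
$$
{\cal N}:=\{(a,\mu)\in M\times\Sp\;|\;\mu\perp a,\ \mu\perp T_aM\}
$$
is a semialgebraic manifold of dimension $n-2$ that projects onto $M$. Define
$$
\Phi(a,\mu,r):=r\mu+r^2a\quad\text{on }{\cal N}\times(0,1).
$$
By (S1), the images of these finitely many mappings lie in the zero set of one nonzero square-free polynomial $g$.

Let $(\dot a,\dot\mu)$ be tangent to ${\cal N}$ at $(a,\mu)$. Differentiating $\|a\|=\|\mu\|=1$ and $\la a,\mu\ra=0$, and using $\mu\perp T_aM$, shows that $\dot a$ and $\dot\mu$ are orthogonal to both $a$ and $\mu$. The differential of $\Phi$ is
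$$
(\dot a,\dot\mu,\dot r)\mapsto\dot r(\mu+2ra)+r(\dot\mu+r\dot a),
$$
so its range is orthogonal to $a-2r\mu$. A vector in its kernel has $\dot r=0$ and $\dot\mu=-r\dot a$. The projection of $\dot\mu$ onto $T_aM$ equals $-W\dot a$, where $W$ is the shape operator of $M$ in the direction $\mu$. Thus the kernel is trivial unless $r$ is an eigenvalue of $W$.

Fix $(a,\mu)\in{\cal N}$. For all small $r>0$, the mapping $\Phi$ is an immersion near $(a,\mu,r)$ and so parameterizes a piece of a hypersurface. By (S1), there are parameters $(a',\mu',r')$ within distance $r^2$ of $(a,\mu,r)$ such that $\nabla g\ne0$ at $v:=\Phi(a',\mu',r')$. Since $g\circ\Phi=0$, the vector $\nabla g(v)$ is parallel to $a'-2r'\mu'=a+O(r)$. Also $r/2\le\|v\|\le2r$. Letting $r\downarrow0$ along a suitable sequence gives \eqref{normals}. \h

\begin{Theorem}{\bf(realization by semialgebraic convex functions).}\label{sareal}
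Let $D\subset\R^n$ be a semialgebraic double cone such that either

{\bf(a)} $D$ has empty interior, or

{\bf(b)} $D+\R e=D$ for some $e\ne0$.

\noindent Then $D=\dom\partial^2\ph(0,0)$ for a semialgebraic convex function $\ph\in{\cal C}^1(\R^n)$ with $\nabla\ph(0)=0$. In case {\rm(a)}, $\ph$ can be chosen with superquadratic growth at $(0,0)$.
\end{Theorem}
\pf In case (a), take $g$ from Lemma~\ref{hyp} and put $A_0:=0$. In case (b), we may assume that $n\ge2$ and $e=e_n$. We then put
$$
g(v):=v_1^2+\dots+v_{n-1}^2-v_n^4,\qquad A_0:=e_ne_n^T.
$$
The points $r^2a+re_n$ show that \eqref{normals} holds in this case for every unit vector $a\perp e_n$.

{\bf Step 1:} {\em Choice of the strength of the crease.}

Split $D\cap\Sp$ into finitely many semialgebraic submanifolds $M$. For each of them, consider the function equal to $\min\{1,\dist(\cdot;\cl M\setminus M)\}$ on $\cl M$ and to $0$ elsewhere. Let $\omega\colon\Sp\to[0,1]$ be the maximum of these functions, with $\omega:=0$ if $D=\{0\}$. Then $\omega$ is semialgebraic and upper semicontinuous, and $\{\omega>0\}=D\cap\Sp$. The function
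$$
\omega_r(a):=\max_{b\in\Sp}\big\{\omega(b)-r^{-1/2}\|a-b\|\big\}\in[0,1]
$$
is semialgebraic and continuous in $(a,r)\in\Sp\times(0,\infty)$, and its maximizers satisfy $\|a-b\|\le\sqrt r$. Hence, whenever $a_k\to a$ and $r_k\to0$, we have
\begin{equation}\label{om}
\limsup\omega_{r_k}(a_k)\le\omega(a),\quad\text{and}\quad\omega_{r_k}(a_k)\to\omega(a)\ \text{ if }\ \|a_k-a\|=O(r_k).
\end{equation}
Put $\rho(v):=\|v\|^2\|\nabla g(v)\|^2$. The set $U:=\{\rho>0\}$ is open and of full measure, and $\nu:=\nabla g/\|\nabla g\|$ is defined on it. By (S4), there is a semialgebraic ${\cal C}^\infty$ function $\beta$ on $U$ with
\begin{equation}\label{beta}
\omega_{\|v\|}(\nu(v))<\beta(v)<\omega_{\|v\|}(\nu(v))+\|v\|.
\end{equation}
Let $\gamma:=\beta/\|\nabla g\|^2$. By (S3), there is $m$ such that $\gamma$, $\nabla\gamma$, and $\nabla^2\gamma$ are $O(\rho^{-m})$ on $U\cap\B$.

{\bf Step 2:} {\em Construction of the function.}

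Put $d:=\rho^{m+4}$ and $Q(t,s):=t\sqrt{t^2+s^2}$, and define
$$
\psi:=\gamma\,Q(d,g)\ \text{ on }U,\qquad\psi:=0\ \text{ outside }U.
$$
On bounded subsets of $\{t>0\}$, the functions $Q$ and $Q_s$ are $O(t)$, while $Q_t$ and all second derivatives of $Q$ are bounded. Furthermore, $d$, $\nabla d$, and $\nabla^2d$ are $O(\rho^{m+2})$ on $\B$. When $\psi$ is differentiated up to two times, every term except $\gamma Q_{ss}\nabla g\nabla g^T$ contains one of the factors $Q$, $Q_s$, $\nabla d$, $\nabla^2d$. Therefore, on $U\cap\B$,
\begin{equation}\label{hess}
\psi=O(\rho^2),\qquad\nabla\psi=O(\rho^2),\qquad\nabla^2\psi=\frac{d^3}{(d^2+g^2)^{3/2}}\,\beta\,\nu\nu^T+O(\rho^2).
\end{equation}
In particular, $\psi$ is ${\cal C}^1$ on the interior of $\B$. Define
$$
f(v):=\tfrac12\la A_0v,v\ra+\|v\|^4+\psi(v).
$$
We have $\rho^2=O(\|v\|^4)$, whereas $\nabla^2\|v\|^4\succeq4\|v\|^2I$. Hence, for some $\ve\in(0,1)$, the Hessian of $f-\frac12\|\cdot\|^4$ is bounded and positive-semidefinite on $U\cap\ve\B$. A line that meets $U$ has only finitely many points outside $U$. Integrating along such lines and using continuity, we see that on $\ve\B$ the gradient $\nabla f$ is Lipschitz continuous and $f-\frac12\|\cdot\|^4$ is convex. Thus $f$ is strictly convex there, with $f(0)=0$ and $\nabla f(0)=0$.

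It follows that $\ph:=(f+\delta_{\ve\B})^*$ is finite, convex, semialgebraic, and ${\cal C}^1$, with $\ph(0)=0$ and $\nabla\ph(0)=0$. In case (a) we have $f(v)=O(\|v\|^4)$, and so $\ph(x)\ge c\|x\|^{4/3}$ near $0$ for some $c>0$.

{\bf Step 3:} {\em Calculation of the domain.}

The mapping $v\mapsto v+\nabla f(v)$ is a bi-Lipschitz homeomorphism between neighborhoods of the origin. We may therefore take for $\Omega$ in Theorem~\ref{sym} the image of $U$ near $0$. By \eqref{jac}, \eqref{dform}, and the boundedness of $\nabla^2f$, the domain is the union of the ranges of all limits of $\nabla^2f(v)$ as $U\ni v\to0$. By \eqref{om}--\eqref{hess}, each limit has the form
$$
A_0+\tau aa^T\quad\text{with }a\in\Sp\text{ and }0\le\tau\le\omega(a).
$$
If $\tau>0$, then $a\in D$. Since $D+\rge A_0=D$, all these ranges lie in $D$.

Conversely, take $a\in D\cap\Sp$ orthogonal to $\rge A_0$. Along the sequence \eqref{normals}, the fraction in \eqref{hess} equals $1$, and $\beta(v_k)\to\omega(\pm a)>0$. The corresponding limit has range $\R a+\rge A_0$. These subspaces, together with $\rge A_0$ (which lies in every range), cover $D$. \h

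Theorems~\ref{rigid} and \ref{sareal} immediately give three exact descriptions.

\begin{Corollary}{\bf(characterizations of semialgebraic domains).} For semialgebraic convex functions on $\R^n$ with $n\ge2$, the following hold:

{\bf(i)} The domains at pairs $(\ox,\ov)$ of superquadratic growth are exactly the semialgebraic double cones with empty interior.

{\bf(ii)} A semialgebraic double cone containing no plane is a domain if and only if its interior is empty.

{\bf(iii)} For $n=2$, the domains are exactly the finite unions of subspaces.
\end{Corollary}

In particular, $\R^n_+\cup\R^n_-$ and $\{u\,|\,u_1^2+\dots+u_{n-1}^2\le u_n^2\}$ are domains for convex functions by Corollary~\ref{all}, but for $n\ge2$ no such function is semialgebraic.

\section{Two Further Classes of Functions}

The last section of \cite{ms} treats polyhedral norms, including the $\infty$-norm at the origin with a subgradient on the boundary of the dual ball. We first describe what happens in this situation for an arbitrary norm. For subgradients in the interior of the dual ball, the domain is $\{0\}$.

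\begin{Theorem}{\bf(all domains for norms at the origin).}\label{norms}
A set $D\subset\R^n$ equals $\dom\partial^2\ph(0,\ov)$ for some norm $\ph$ and $\ov\in\bd\partial\ph(0)$ if and only if $D$ is closed and there is a pointed closed convex cone $K\ne\{0\}$ such that $\spn K\subset D$ and $D$ is a union of subspaces, each of which meets $K\setminus\{0\}$.
\end{Theorem}
\pf To prove necessity, put $C:=\partial\ph(0)$ and $K:=N(\ov;C)=\{x\,|\,\ov\in\partial\ph(x)\}$. This cone is nonzero and pointed. The graph of $\partial\ph$ is invariant under $(x,v)\mapsto(tx,v)$ for $t>0$. So if $(w,-u)$ is a limiting normal at $(0,\ov)$, then so are $(w/t,-u)$ and, in the limit, $(0,-u)$. Hence $D$ is closed.

For $x$ in the relative interior of $K$ and $u\in\spn K$, choose $t>0$ with $x\pm tu\in K$. The monotonicity of $\partial\ph$ gives
$$
t\,|\la v'-\ov,u\ra|\le\|v'-\ov\|\,\|x'-x\|\quad\text{for all }(x',v')\in\gph\partial\ph.
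$$
Thus $(0,-u)$ is a regular normal at $(x,\ov)$. Letting $x\to0$ yields $\spn K\subset D$; compare \cite{shn}.

Finally, $I-P$ is the projection onto $C$. Therefore $\nabla P=0$ in the interior of $C$, and $\nabla P(z)P(z)=P(z)\ne0$ at differentiability points $z\notin C$. Choose $\Omega$ disjoint from $\bd C$. Then every nonzero $H\in\J$ fixes a unit vector of $K$, and \eqref{dform} completes the proof of necessity.

We now prove sufficiency. The case $D=\R^n$ is realized by the $\infty$-norm with $\ov=e_1$; see \cite[Theorem~6.2(i)]{ms}. Let $D\ne\R^n$. After a linear change of variables, $K=\{(ty,t)\,|\,t\ge0,\ y\in Y\}$ for a compact convex set $Y\subset\R^{n-1}$ containing $0$. Then $V:=\spn Y$ is a proper subspace of $\R^{n-1}$. With $\B$ the unit ball of $\R^{n-1}$, define
$$
g_0(y):=\dist^2(y;V)+\int_{\B}\Big[\la\xi,y\ra-\max_{b\in Y}\la\xi,b\ra\Big]_+^3\,d\xi.
$$
This function is convex and ${\cal C}^2$, and it vanishes exactly on $Y$. Its Hessian is positive-definite outside $Y$ and satisfies $\la\nabla^2g_0(y)h,h\ra\ge\dist^2(h;V)$ everywhere. Consider the compact set
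$$
E:=\big\{(b,a)\in Y\times\R^{n-1}\;\big|\;\|a\|=1,\ \spn\{(b,1),(a,0)\}\subset D\big\}.
$$
If $E=\emptyset$, put $g:=g_0$. Otherwise, take a sequence $(b_k,a_k)\in E$ clustering at every point of $E$, and a unit vector $e\perp V$. Apply Lemma~\ref{cut} to $g_0$ at $y_k:=b_k+5^{-k}e$ with $B_k:=I-(1-1/k)a_ka_k^T$. Here we take $\ve_k$ smaller than $5^{-k}/2$ and than all eigenvalues of $B_k$ and $\nabla^2g_0(y_k)$. The resulting functions $\psi_k$ have disjoint supports that avoid $V$. Put $g:=g_0+\sum_k\psi_k$.

Then $g$ is ${\cal C}^1$, and outside $V$ it is ${\cal C}^2$ with a positive-definite Hessian. Hence it is convex. Since $g=g_0$ and $\nabla g=\nabla g_0$ on $V$, the minimizers of $g$ in $V$ are the points of $Y$. There are no others, because a minimizer outside $V$ would be the unique one. Consequently $g^*\ge0=g^*(0)$, and $g^*$ is finite near $0$ and has bounded level sets. Thus
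$$
C:=\{(\eta,\tau)\;|\;g^*(-\eta)-1\le\tau\le1-g^*(\eta)\}
$$
is a symmetric convex body with $\ov:=e_n\in\bd C$. Let the norm $\ph$ be its support function.

Near $(0,\ov)$, the points $(x,v)\in\gph\partial\ph$ with $x\ne0$ have the form
$$
x=(ty,t),\qquad v=\big(\nabla g(y),\,1+g(y)-\la\nabla g(y),y\ra\big),\qquad t>0.
$$
They converge to $(0,\ov)$ exactly when $t\to0$ and $\dist(y;Y)\to0$. The sums $x+v$ with $y\in V$ form a null set, being a ${\cal C}^1$ image of $V\times(0,\infty)$. We exclude them and $\bd C$ from $\Omega$. For $y$ near $Y$ we have $\ph(ty,t)=t+tg(y)$. If also $y\notin V$, then
$$
\la\nabla^2\ph(ty,t)(u,\tau),(u,\tau)\ra=t^{-1}\la\nabla^2g(y)(u-\tau y),u-\tau y\ra.
$$
Since $t$ may tend to $0$ arbitrarily slowly, \eqref{kform} shows that $(u,\tau)\ne0$ belongs to the domain if and only if there are sequences with
\begin{equation}\label{crit}
V\not\ni y'_j\to b\in Y,\qquad h_j\to h:=u-\tau b,\qquad\la\nabla^2g(y'_j)h_j,h_j\ra\to0.
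\end{equation}

Suppose that \eqref{crit} holds. Outside the supports of the $\psi_k$, the quadratic form in \eqref{crit} is at least $\dist^2(h_j;V)$. On $\supp\psi_k$ it is at least
$$
\min\{\dist^2(h_j;V),\dist^2(h_j;\R a_k)\}-\ve_k\|h_j\|^2.
$$
Each support contains only finitely many $y'_j$. Passing to a subsequence, we find that either $h\in V$, or $h\in\R a$ for some $(b,a)\in E$. In both cases $(u,\tau)=(h,0)+\tau(b,1)\in D$.

Conversely, any $(u,\tau)\in D$ lies in a subspace of $D$ containing $(b,1)$ for some $b\in Y$. If $h:=u-\tau b=0$, then \eqref{crit} holds with $h_j=0$. Otherwise $(b,h/\|h\|)\in E$, and \eqref{crit} holds along a subsequence of the points $y_k$ and the vectors $\|h\|a_k$. \h

Finally, we keep piecewise linearity and drop convexity. As in \cite{ms}, a function $\ph$ is {\em piecewise linear} if $\dom\ph$ is a nonempty finite union of convex polyhedra, on each of which $\ph$ is affine. The hyperplanes defining these polyhedra split $\dom\ph$ into finitely many relatively open convex {\em cells} $F$. A cell that meets the closure of another cell is contained in that closure. Let $L_F$ be the subspace parallel to $F$.

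For $x\in F$ and small $h$ we have $\ph(x+h)=\ph(x)+\ph_F(h)$, where $\ph_F$ is l.s.c., positively homogeneous, and depends only on $F$. It is linear on $L_F$, and $\ph_F(h+l)=\ph_F(h)+\ph_F(l)$ for $l\in L_F$. Hence $\widehat\partial\ph$ is constant on $F$, with the closed value
$$
G_F:=\{v\,|\,\la v,\cdot\ra\le\ph_F\},\qquad G_F-G_F\subset L_F^\perp.
$$
Since $\ph$ is continuous relative to its domain, it follows that
\begin{equation}\label{cells}
\gph\partial\ph=\bigcup_F\,(\cl F)\times G_F.
\end{equation}

\begin{Theorem}{\bf(all domains for piecewise linear functions).}
Let $\ph$ be piecewise linear, let $\ov\in\partial\ph(\ox)$, and put ${\cal F}(x,v):=\{F\,|\,x\in\cl F,\ v\in G_F\}$. Then
\begin{equation}\label{pl}
\dom\partial^2\ph(\ox,\ov)=\bigcup_{F\in{\cal F}(\ox,\ov)}L_F.
\end{equation}
Every nonempty finite union of subspaces of $\R^n$ occurs in this way.
\end{Theorem}
\pf Order the cells by inclusion of their closures. For the inclusion ``$\supset$'', it suffices to consider a maximal cell $F\in{\cal F}(\ox,\ov)$. For $x\in F$, the only set in \eqref{cells} containing $(x,\ov)$ is $(\cl F)\times G_F$. Hence $(0,-u)$ is a regular normal at $(x,\ov)$ for every $u\in L_F$. It remains to let $x\to\ox$.

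{\bf Claim:} {\em If $F$ is maximal in ${\cal F}(x,v)$, then $G_F$ contains a neighborhood of $v$ in $v+L_F^\perp$.}

The function $\ph_F-\la v,\cdot\ra$ is nonnegative and invariant under translations from $L_F$. Suppose that it vanishes at some nonzero $h\in L_F^\perp$, and take $x'\in F$. Then $x'$ is a local minimizer of $\ph-\la v,\cdot\ra$. So is $x'+th$ for small $t>0$, because it gives the same value. These points lie in a cell $F'\ne F$ with $F\subset\cl F'$ and $v\in G_{F'}$, contrary to maximality. By lower semicontinuity and homogeneity, there is therefore $c>0$ with $\ph_F(h)-\la v,h\ra\ge c\|h\|$ on $L_F^\perp$. This proves the claim.

Now let $(w,-u)$ be a regular normal at a point $(x,v)\in\gph\partial\ph$ so close to $(\ox,\ov)$ that ${\cal F}(x,v)\subset{\cal F}(\ox,\ov)$. Take $F$ maximal in ${\cal F}(x,v)$. Since $\{x\}\times G_F\subset\gph\partial\ph$, the claim gives $u\in L_F$. The right-hand side of \eqref{pl} is closed, so the inclusion ``$\subset$'' follows by passing to the limit.

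Finally, let $D$ be a finite union of subspaces and $\ph:=\delta_D$. Every cell lies in one of these subspaces and belongs to ${\cal F}(0,0)$. Hence \eqref{pl} gives $\dom\partial^2\ph(0,0)=D$. \h

\begin{thebibliography}{99}\small
\bibitem{bh} C. B\"ar and B. Hanke, Local flexibility for open partial differential relations, {\em Comm. Pure Appl. Math.} 75 (2022).
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry}, Springer, 1998.
\bibitem{c} F. H. Clarke, {\em Optimization and Nonsmooth Analysis}, Wiley, 1983.
\bibitem{vdd} L. van den Dries, {\em Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{eh} K. Emich and R. Henrion, A simple formula for the second-order subdifferential of maximum functions, {\em Vietnam J. Math.} 42 (2014).
\bibitem{g} H. Gfrerer, On second-order variational analysis of variational convexity of prox-regular functions, arXiv:2408.13795.
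\bibitem{go} H. Gfrerer and J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, {\em J. Math. Anal. Appl.} 508 (2022).
\bibitem{hjs} N. T. V. Hang, W. Jung and M. E. Sarabi, Role of subgradients in variational analysis of polyhedral functions, arXiv:2207.07470.
\bibitem{hmn} R. Henrion, B. S. Mordukhovich and N. M. Nam, Second-order analysis of polyhedral systems in finite and infinite dimensions with applications to robust stability of variational inequalities, {\em SIAM J. Optim.} 20 (2010).
\bibitem{kmpv} P. D. Khanh, B. S. Mordukhovich, V. T. Phat and L. D. Viet, Generalized twice differentiability and quadratic bundles in second-order variational analysis, arXiv:2501.02067.
\bibitem{lt} D. T. L\^e and B. Teissier, Limites d'espaces tangents en g\'eom\'etrie analytique, {\em Comment. Math. Helv.} 63 (1988).
\bibitem{m92} B. S. Mordukhovich, Sensitivity analysis in nonsmooth optimization, in {\em Theoretical Aspects of Industrial Design}, SIAM, 1992.
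\bibitem{ms} B. S. Mordukhovich and M. E. Sarabi, Generalized differentiation of piecewise linear functions in second-order variational analysis, arXiv:1507.05347.
\bibitem{mtw} B. S. Mordukhovich, P. Tang and C. Wang, Second-order characterizations of tilt stability in composite optimization, preprint, 2025.
\bibitem{pr} R. A. Poliquin and R. T. Rockafellar, Tilt stability of a local minimum, {\em SIAM J. Optim.} 8 (1998).
\bibitem{rw} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis}, Springer, 1998.
\bibitem{shn} L. Smulansky, T. Hoheisel and T. T. A. Nghia, Stability results for regularized least-squares problems via generalized Hessian expressions and monotone generalized equations, arXiv:2606.00526.
\end{thebibliography}
\end{document}
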